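# The Inner Loop of Autonomy-Aware Clustering: Nearly 1/ε Iterations in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In autonomy-aware clustering, an entity sent to one cluster may join another at random. Deterministic annealing treats this problem with a fixed-point iteration, which Srivastava, Basiri and Salapaka showed to converge under two conditions on the cluster masses. We determine the worst-case complexity of that iteration, unmodified and without those conditions. For $K$ clusters, data of diameter $R$, and an annealing parameter satisfying $\beta R^2\le B$, all but $O_{K,B}(\varepsilon^{-1}\log^{4KB}(1/\varepsilon))$ iterates are $\varepsilon$-stationary. The bound is independent of the number of entities, the dimension, the autonomy model and the initialization. The best previous bound with this uniformity was of order $\varepsilon^{-2}$, even for ordinary soft $K$-means. We also prove a lower bound of order $\varepsilon^{-1}\log^{KB/72}(1/\varepsilon)$ for $B\ge12$. Thus the power of $\varepsilon$ is optimal, and the power of the logarithm is optimal up to an absolute factor.

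## 1 Introduction

Clustering summarizes entities $x_1,\dots,x_N\in\mathbb R^d$, with weights $\rho(i)$ summing to one, by $K$ representatives $y_1,\dots,y_K$. When the entities are users or devices, they need not go where they are sent. Srivastava, Basiri and Salapaka (2025) describe this by a probability $p(k|j,i)$ that entity $i$ joins cluster $k$ after being prescribed cluster $j$. The resulting problem is

$$\min_{\mu,\,\{y_k\}}\ \sum_{i=1}^N\rho(i)\sum_{j=1}^K\mu(j|i)\sum_{k=1}^Kp(k|j,i)\,|x_i-y_k|^2,\tag{P}$$

where $\mu$ ranges over hard assignments.

Their algorithm replaces (P) by a free energy $F$ that depends on an annealing parameter $\beta$. An outer loop raises $\beta$, and an inner loop alternates between a Gibbs assignment and a centroid update. Their Theorem 1 states that the inner loop converges to a stationary point of $F$ provided that (i) the cluster masses stay bounded below and (ii) no mass grows by a factor of four along an update. Otherwise they switch to gradient descent with a line search. The theorem gives no rate.

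The standard descent argument for expectation-maximization (EM) removes both conditions. It also bounds the number of iterates with gradient larger than $\varepsilon R$ by $O(\varepsilon^{-2})$, where $R$ is the diameter of the data. For gradient descent on general smooth functions, that order is essentially sharp (Cartis et al., 2010).

Our main contribution is that the inner loop is quadratically faster, up to logarithms. For fixed $K$ and $\beta R^2$, its complexity is $\varepsilon^{-1}$ times a power of $\log(1/\varepsilon)$, uniformly over all datasets, dimensions, autonomy models and starting points. The reason is that $F$ is locally strongly convex outside $O(K\beta R^2)$ directions. We use this to prove a quantitative Sard theorem whose constants involve neither $N$ nor $d$. Slow iterations can occur only at near-critical values of $F$, and these values form a small set.

Our second contribution is a lower bound of the same form. We perturb a symmetric dataset so that the representatives must follow a long, almost flat valley. For $K=2$ the construction uses no autonomy, so it applies to ordinary soft $2$-means.

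## 2 Related Work

Deterministic annealing is surveyed by Rose (1998). With transition probabilities that do not depend on the entity, the iteration studied here is the soft topographic vector quantization of Graepel et al. (1997), who identified it as an EM algorithm. Stationarity of EM limit points goes back to Wu (1983). Convergence of the whole sequence follows from the Łojasiewicz inequality (Absil et al., 2005), and Felix Arredondo et al. (2026) prove it for soft $K$-means.

Known rates are of three kinds. Kunstner et al. (2021) give a general non-asymptotic bound for EM, which here has order $\varepsilon^{-2}$. Łojasiewicz-type arguments give a smallest gradient norm of order $o(1/t)$ for a fixed objective (Josz, 2023), with constants that depend on that objective and hence on the whole dataset. Linear rates are known under generative assumptions (Balakrishnan et al., 2017; Daskalakis et al., 2017). Smoothness alone cannot yield our bound: in unbounded dimension, deterministic first-order methods need $\Omega(\varepsilon^{-8/5})$ steps even on very smooth functions (Carmon et al., 2021).

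Our proofs borrow several ideas. Quantitative Sard theory through polynomial approximation is due to Yomdin (1983), and Lerario et al. (2024) study infinite-dimensional versions. Lemma 4 is a known type of estimate, which we prove by the valley-curve method of D'Acunto and Kurdyka (2021). Lemma 3 is a Lyapunov–Schmidt reduction, as in Simon (1983), and Lemma 2 uses Maurey's sampling argument (Pisier, 1981). The valley in the lower bound is modeled on the Chebyshev examples of D'Acunto and Kurdyka and of Nesterov (see Jarre, 2013). We realize it by differentiating ridge functions, as in Mhaskar (1996).

To our knowledge, a Sard estimate uniform in the data, the dimension and the cluster masses is new, as are both resulting complexity bounds. This is so even without autonomy.

## 3 Problem Formulation and Convergence Guarantees

Let $\Omega$ be the convex hull of the data, and let $R>0$ be its diameter. As in Theorem 1 of Srivastava et al. (2025), $p$ is known and does not depend on $Y=(y_1,\dots,y_K)$. We write $|\cdot|$ for the Euclidean norm. For $0<\beta<\infty$, the average cost, Gibbs policy and free energy are

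$$a_{ij}(Y)=\sum_kp(k|j,i)|x_i-y_k|^2,\qquad \pi_{ij}(Y)=\frac{e^{-\beta a_{ij}(Y)}}{\sum_{l}e^{-\beta a_{il}(Y)}},$$

$$F(Y)=-\frac1\beta\sum_i\rho(i)\log\sum_je^{-\beta a_{ij}(Y)}.$$

Entity $i$ contributes $w_{ik}(Y)=\rho(i)\sum_j\pi_{ij}(Y)p(k|j,i)$ to cluster $k$, whose mass is $m_k(Y)=\sum_iw_{ik}(Y)$. The inner loop is

$$Y(t+1)=T(Y(t)),\qquad T(Y)_k=\frac1{m_k(Y)}\sum_iw_{ik}(Y)\,x_i.\tag{1}$$

If $\rho(i)p(k|j,i)=0$ for all $i,j$, then $y_k$ does not enter $F$, and we delete it. Every other mass is positive, though it may be arbitrarily small.

Let $M(Y)$ be the matrix that multiplies the $k$th block by $m_k(Y)$. Then $\nabla F(Y)=2M(Y)(Y-T(Y))$. We measure stationarity by the residual

$$g(Y)=\Big(\sum_km_k(Y)\,|T(Y)_k-y_k|^2\Big)^{1/2}\ \ge\ \tfrac12|\nabla F(Y)|.\tag{2}$$

**Theorem 1 (Uniform Inner-Loop Convergence).** *For every $K\ge2$ and $B>0$ there is a constant $C=C(K,B)$ with the following property. Take any $N$, $d$, data, weights and autonomy model, any $\beta$ with $\beta R^2\le B$, and any $Y(0)$. Put $n=K\min\{d,\lfloor4B\rfloor\}$. Then:*

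*(a) The sequence (1) converges to a stationary point of $F$.*

*(b) For every $\varepsilon\in(0,1]$,*

$$\#\{t\ge0:\ g(Y(t))>\varepsilon R\}\ \le\ \frac C\varepsilon\,\log^n\frac e\varepsilon .$$

*(c) For every $t\ge2$,*

$$\min_{s\le t}|\nabla F(Y(s))|\le CR\,\frac{\log^nt}{t},\qquad \sum_{s=1}^tg(Y(s))\le CR\log^{n+1}t.$$

**Proof:** See Appendix A.

Part (a) follows by standard arguments, and the new content is in (b) and (c). Part (b) counts all iterates with a large residual, including those that occur after a long stay near a saddle. The next theorem shows that even the first iterate with a small gradient can take nearly this long to appear.

**Theorem 2 (Sharpness).** *Let $K\ge2$ and $B>6$, and put $\nu=\lfloor K/2\rfloor(\lceil B/3\rceil-2)$. There is $c=c(K,B)>0$ such that, for every sufficiently small $\varepsilon$, some finite instance with $\beta R^2=B$ and some $Y(0)$ satisfy*

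$$|\nabla F(Y(t))|>\varepsilon R\qquad\text{for all }\ t\le\frac c\varepsilon\Big(\log\frac1\varepsilon\Big)^{(\nu-1)/2}.$$

*For even $K$, all masses equal $1/K$ along every update, so conditions (i) and (ii) hold. For $K=2$, the instance has no autonomy.*

**Proof:** See Appendix B.

Let $\mathcal I_{K,B}(\varepsilon)$ be the worst-case number of iterations needed to reach $|\nabla F|\le\varepsilon R$, over all instances with $\beta R^2\le B$ and all starting points. For $B\ge12$ we have $\nu\ge\max\{2,KB/18\}$, so $(\nu-1)/2\ge KB/72$. The two theorems then give, for small $\varepsilon$,

$$\frac c\varepsilon\,\log^{KB/72}\frac1\varepsilon\ \le\ \mathcal I_{K,B}(\varepsilon)\ \le\ \frac C\varepsilon\,\log^{4KB}\frac1\varepsilon .$$

**Remark.** The constant $C(K,B)$ produced by the proof is very large. At moderate accuracy the elementary $O(\varepsilon^{-2})$ bound is smaller. Our theorems determine the dependence on $\varepsilon$ for fixed $K$ and $B$, and they leave a constant factor between the two exponents of the logarithm.

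**Cost of an annealing schedule.** Theorem 1 allows any starting point and any $\beta\le B/R^2$. It therefore applies to every stage of a schedule $\beta\leftarrow\tau\beta$, with $B=\beta_{\max}R^2$, whatever noise is added between stages. Running every stage to residual $\varepsilon R$ costs at most $1+\log_\tau(\beta_{\max}/\beta_{\min})$ times the bound in (b).

## Appendix A: Convergence Proof

Rescale so that $R=1$ and $\beta\le B$. In both appendices, a *constant* is a positive number that depends only on $K$ and $B$. The constants $c$ and $C$ may change from line to line.

### A.1 Descent and convergence

**Lemma 1.** *For every $Y$ and $s\in[0,1]$, we have $F(Y+s(T(Y)-Y))\le F(Y)-s\,g(Y)^2$.*

*Proof.* Jensen's inequality gives, for every $Y'$,

$$F(Y')-F(Y)\le\sum_{i,j}\rho(i)\pi_{ij}(Y)\big(a_{ij}(Y')-a_{ij}(Y)\big)=\sum_km_k(Y)\big(|y_k'-T(Y)_k|^2-|y_k-T(Y)_k|^2\big).$$

At $Y'=Y+s(T(Y)-Y)$, the right side is $-(2s-s^2)g(Y)^2$. ∎

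*Proof of Theorem 1(a).* For $t\ge1$ the iterates lie in the compact set $\Omega^K$. There the masses exceed some $m_*>0$, which depends on the instance. By Lemma 1 and (2),

$$F(Y(t))-F(Y(t+1))\ge\tfrac12\sqrt{m_*}\,|\nabla F(Y(t))|\,|Y(t+1)-Y(t)|.$$

Also, equal consecutive values of $F$ force equal consecutive iterates. A bounded sequence with these two properties converges when $F$ is real analytic (Absil et al., 2005, Theorem 3.2). The limit is stationary because $\sum_tg(Y(t))^2<\infty$. ∎

### A.2 Estimates that do not depend on the masses

Define

$$S_k(Y)=\frac1{m_k(Y)}\sum_iw_{ik}(Y)(y_k-x_i)(y_k-x_i)^\top .$$

Differentiating twice gives

$$\psi^\top\nabla^2F\,\psi=2\sum_km_k|\psi_k|^2-4\beta\sum_i\rho(i)\operatorname{Var}_{j\sim\pi_i}\Big(\sum_kp(k|j,i)\langle y_k-x_i,\psi_k\rangle\Big).$$

Bound the variance by the second moment, and apply Jensen's inequality to $p(\cdot|j,i)$. This yields

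$$2\sum_km_k\big(|\psi_k|^2-2\beta\,\psi_k^\top S_k\psi_k\big)\ \le\ \psi^\top\nabla^2F\,\psi\ \le\ 2\sum_km_k|\psi_k|^2.\tag{3}$$

Let $U$ be the convex set of points within distance $1$ of $\Omega^K$. Put $\bar w_{ik}=\rho(i)K^{-1}\sum_jp(k|j,i)$ and $\bar m_k=\sum_i\bar w_{ik}$. On $U$ we have $0\le a_{ij}\le4$, so

$$e^{-4B}\bar w_{ik}\le w_{ik}(Y)\le e^{4B}\bar w_{ik}.\tag{4}$$

We use the dual pair of norms

$$\|\psi\|^2=\sum_k\bar m_k|\psi_k|^2,\qquad \|\psi\|_*^2=\sum_k|\psi_k|^2/\bar m_k\ \ge\ |\psi|^2.$$

By (2), (3) and (4), for $Y,Y'\in U$,

$$\|\nabla F(Y)\|_*+\|T(Y)-Y\|\le Cg(Y),\qquad \|\nabla F(Y)-\nabla F(Y')\|_*\le C\|Y-Y'\|.\tag{5}$$

Let $\mathcal C_k$ be the set of means $\sum_i\lambda_ix_i$ over probability vectors with $\lambda_i\le e^{8B}\bar w_{ik}/\bar m_k$. The product $\mathcal C=\prod_k\mathcal C_k\subseteq\Omega^K$ is compact and convex. By (4), it contains $Y(t)$ for all $t\ge2$.

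**Lemma 2.** *For every $r>0$, the set $\mathcal C$ can be covered by sets of Euclidean diameter at most $r$ whose number depends only on $K$, $B$ and $r$.*

*Proof.* Take points of $\mathcal C_k$ at mutual distances at least $\delta$, and let $s=\lceil8/\delta^2\rceil$. Consider one such point $\sum_i\lambda_ix_i$. By Chebyshev's inequality, the mean of $s$ independent draws from $\lambda$ lies at distance less than $\delta/2$ from it with probability at least $1/2$.

For draws from $(\bar w_{ik}/\bar m_k)_i$, the same event has probability at least $e^{-8Bs}/2$. These events are disjoint for different points, so there are at most $2e^{8Bs}$ points. A maximal separated family therefore covers $\mathcal C_k$ by that many balls of radius $\delta$. Take products, with $\delta=r/(2\sqrt K)$. ∎

### A.3 Reduction to at most $n$ variables

**Lemma 3.** *There is a constant $r\in(0,1)$ with the following property. For each $Y^0\in\Omega^K$ there are a subspace $V$ of dimension at most $n$ and a holomorphic function $f$ on the ball $|v|<4r$ of the complexification of $V$ such that:*

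1. *$f$ is real at real points, and $|f-F(Y^0)|\le C$.*
2. *If $|Y-Y^0|\le r$ and $\max\{\|\nabla F(Y)\|_*,\|\nabla F(Y^0)\|_*\}\le\varepsilon\le1$, then some $v\in V$ with $|v|\le r$ satisfies $|\nabla f(v)|\le C\varepsilon$ and $|f(v)-F(Y)|\le C\varepsilon$.*

*Proof.* **Holomorphic bounds.** Extend squared distances to complex $Y$ as polynomials, and put $\delta_0=1/(12(1+B))$. If $|Y-Y^0|\le\delta_0$, the differences $\Delta_{ij}=a_{ij}(Y)-a_{ij}(Y^0)$ satisfy $\beta|\Delta_{ij}|\le1/4$. Since

$$\frac{\pi_{ij}(Y)}{\pi_{ij}(Y^0)}=\frac{e^{-\beta\Delta_{ij}}}{\sum_l\pi_{il}(Y^0)e^{-\beta\Delta_{il}}},$$

this ratio lies within $4/5$ of $1$. Hence $|w_{ik}(Y)|\le2w_{ik}(Y^0)$ and $|m_k(Y)|\ge m_k(Y^0)/5$.

It follows that $F-F(Y^0)$, the matrices $S_k$, and the map

$$G(Y)=(2M(Y^0))^{-1}\nabla F(Y)$$

are holomorphic and bounded by constants on this ball. Cauchy's estimates on complex lines bound their first and second derivatives, in Euclidean operator norm, on the ball of radius $\delta_0/2$. These bounds do not involve $d$.

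**The strongly convex directions.** Let $V_k\subseteq\mathbb R^d$ be spanned by the eigenvectors of $S_k(Y^0)$ with eigenvalue greater than $1/(4\beta)$. Since $\operatorname{tr}S_k(Y^0)\le1$, the space $V=\bigoplus_kV_k$ has dimension at most $n$. Put $W=V^\perp$. The orthogonal projections $\Pi_V$ and $\Pi_W$ are block diagonal, so they commute with $M(Y^0)$.

Choose a constant $\delta_1\le\delta_0/2$ such that each $S_k$ stays within $1/(8B)$ of $S_k(Y^0)$, in operator norm, on the ball $|Y-Y^0|\le\delta_1$. For real $Y$ in this ball, (3) gives

$$\psi^\top\nabla^2F(Y)\psi\ \ge\ \tfrac12\sum_km_k(Y)|\psi_k|^2\ \ge\ c\|\psi\|^2\qquad(\psi\in W).\tag{6}$$

**Inversion in the Euclidean norm.** Inequality (6) is weighted by the masses, whereas the holomorphic bounds are not. We need an unweighted bound for the inverse of $A=\Pi_WDG(Y^0)|_W$.

Write $m_k=m_k(Y^0)$, and order the clusters so that $m_1\ge m_2\ge\cdots$. Given $\psi\in W$, split it as $\psi_{<k}+\psi_{\ge k}$ according to the block index. Both parts lie in $W$. Applying (6) to $\psi_{\ge k}$ gives

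$$\frac14\sum_{l\ge k}m_l|\psi_l|^2\le\sum_{l\ge k}m_l\langle\psi_l,(A\psi_{\ge k})_l\rangle\le\Big(\sum_{l\ge k}m_l|\psi_l|^2\Big)^{1/2}\sqrt{m_k}\,|A\psi_{\ge k}|.$$

Therefore

$$|\psi_k|\le4|A\psi_{\ge k}|\le4|A\psi|+C|\psi_{<k}|.$$

Induction on $k$ gives $|\psi|\le C|A\psi|$, however small the masses are.

**The reduced function.** Define

$$\Theta(Y)=\Pi_V(Y-Y^0)+\Pi_W\big(G(Y)-G(Y^0)\big).$$

Its derivative at $Y^0$ is block triangular, with diagonal blocks $I$ and $A$. Let the constant $L\ge1$ bound both $D\Theta(Y^0)^{-1}$ and $D^2\Theta$. Put $\delta_2=\min\{\delta_1,1/(2L^2)\}$ and $r=\delta_2/(8L)$.

For $|v|<4r$, the map $Y\mapsto Y-D\Theta(Y^0)^{-1}(\Theta(Y)-v)$ is a $\frac12$-contraction of the complex ball $|Y-Y^0|\le\delta_2$ into itself. Its fixed point $\Gamma(v)$ is holomorphic, $2L$-Lipschitz, and real for real $v$. Restrict $v$ to the complexification of $V$ and set $f=F\circ\Gamma$. This proves the first assertion.

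For the second, put $v=\Pi_V(Y-Y^0)$ and $Y'=\Gamma(v)$. The identity $\Theta(Y')=v$ says that $\psi=Y-Y'$ lies in $W$ and that $\Pi_W\nabla F(Y')=\Pi_W\nabla F(Y^0)$. By (6),

$$c\|\psi\|^2\le\langle\nabla F(Y)-\nabla F(Y'),\psi\rangle=\langle\nabla F(Y)-\nabla F(Y^0),\psi\rangle\le2\varepsilon\|\psi\|.$$

Thus $\|\psi\|\le C\varepsilon$. By (5), $\|\nabla F\|_*\le C\varepsilon$ on the segment $[Y,Y']$. Consequently $|F(Y)-f(v)|\le C\varepsilon^2$ and $|\nabla f(v)|\le2L|\nabla F(Y')|\le C\varepsilon$. ∎

### A.4 The measure of the near-critical values

We write $\operatorname{Leb}$ for Lebesgue measure on $\mathbb R$.

**Lemma 4.** *Let $P$ be a polynomial of degree at most $D$ on $\mathbb R^q$, with $D\ge1$. For $\gamma>0$, let $Z=\{v:|v|\le1,\ |\nabla P(v)|\le\gamma\}$. Then*

$$\operatorname{Leb}\big(P(Z)+[-\gamma,\gamma]\big)\le(24q+2)(2D+2)^q\,\gamma.$$

*Proof.* We may assume $q\ge1$ and, after scaling $P$, that $\gamma=1$. Put

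$$h_a(v)=|\nabla P(v)|^2+|v-a|^2,\qquad \Xi(v,\lambda)=\tfrac12\nabla h_0(v)-\lambda\nabla P(v).$$

By Sard's theorem, $\Xi:\mathbb R^{q+1}\to\mathbb R^q$ has a regular value $a$ with $|a|\le1$. Then $\mathcal V=\Xi^{-1}(a)$ is a smooth curve.

Let $s\in P(Z)$ be a regular value of $P$. The coercive function $h_a$ attains a minimum on $\{P=s\}$, and this minimum is at most $5$. The minimizer and its Lagrange multiplier give a point of $\mathcal V'=\mathcal V\cap\{h_a\le5\}$. On $\mathcal V'$ we have $|\nabla P|\le3$ and $|v|\le4$. Critical values have measure zero, so the area formula gives

$$\operatorname{Leb}(P(Z))\le\int_{\mathcal V'}|dP|\le3\sum_{l=1}^q\int_{-4}^4\#\big(\mathcal V\cap\{v_l=s\}\big)\,ds.$$

For almost every $s$, the points counted are nondegenerate solutions of the square system $\Xi=a$, $v_l=s$. The components of $\Xi$ have degree at most $2D$, so Bézout's theorem allows at most $(2D)^q$ solutions. Hence $\operatorname{Leb}(P(Z))\le24q(2D)^q$.

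A subset of $\mathbb R^q$ defined by non-strict polynomial inequalities whose degrees sum to $D'$ has at most $\frac12(2+D')(1+D')^{q-1}$ components (Milnor, 1964, Theorem 3). Here $D'\le2D$, so $P(Z)$ is a union of at most $(2D+2)^q$ intervals. Taking the neighborhood adds at most $2$ for each interval. ∎

**Proposition 5 (Uniform Sard Estimate).** *For $0<\varepsilon\le1$, let $\mathcal Z_\varepsilon=\{Y\in\mathcal C:\|\nabla F(Y)\|_*\le\varepsilon\}$. Then*

$$\operatorname{Leb}(F(\mathcal Z_\varepsilon))\le C\varepsilon\log^n(e/\varepsilon).$$

*Proof.* Take $r$ from Lemma 3. By Lemma 2, $\mathcal Z_\varepsilon$ splits into at most $C$ nonempty pieces of diameter at most $r$. Choose $Y^0$ in one piece, and let $f$ be the corresponding reduced function.

By Cauchy's estimates, the Taylor polynomial $P$ of $f$ of degree $D$ satisfies $|f-P|\le C2^{-D}$ for complex $|v|\le2r$. It then satisfies $|\nabla f-\nabla P|\le C2^{-D}$ for $|v|\le r$. Take $D=\lceil\log_2(e/\varepsilon)\rceil$.

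By Lemma 3, every value of $F$ on the piece is within $C\varepsilon$ of some $P(v)$ with $|v|\le1$ and $|\nabla P(v)|\le C\varepsilon$. Apply Lemma 4 with $q=\dim V\le n\le4KB$, and sum over the pieces. ∎

### A.5 Proof of Theorem 1(b) and (c)

Write $g_t=g(Y(t))$, and note that $g_t\le1$ for $t\ge1$. Suppose that $t\ge2$ and $\varepsilon<g_t\le2\varepsilon$. The segment $[Y(t),Y(t+1)]$ lies in $\mathcal C$. By (5), it lies in $\mathcal Z_{C_1\varepsilon}$ for a constant $C_1\ge1$. Hence

$$\big(F(Y(t+1)),\,F(Y(t))\big)\subseteq F(\mathcal Z_{C_1\varepsilon}).$$

By Lemma 1, these intervals are disjoint and each is longer than $\varepsilon^2$. Their total length is at most $C\varepsilon\log^n(e/\varepsilon)$. This follows from Proposition 5 when $C_1\varepsilon\le1$, and otherwise from the fact that $F$ varies by at most $1$ on $\Omega^K$. Therefore

$$\#\{t\ge2:\varepsilon<g_t\le2\varepsilon\}\le C\varepsilon^{-1}\log^n(e/\varepsilon).$$

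Summing over the scales $\varepsilon,2\varepsilon,4\varepsilon,\dots$ up to $1$, and adding the indices $t=0,1$, proves (b).

For the first bound in (c), take $\varepsilon=C'\log^n(t)/t$ with a large constant $C'$. If $\varepsilon>1$ there is nothing to prove. Otherwise (b) leaves fewer than $t$ exceptional iterates. For the second bound,

$$\sum_{s=1}^tg_s=\int_0^1\#\{1\le s\le t:g_s>\varepsilon\}\,d\varepsilon\le1+C\int_{1/t}^1\log^n\!\Big(\frac e\varepsilon\Big)\frac{d\varepsilon}\varepsilon\le C\log^{n+1}t.\qquad∎$$

## Appendix B: Instances with Slow Convergence

We first use a continuous population of entities, for which Lemma 1 holds with the same proof. We pass to a finite dataset at the end.

### B.1 A symmetric instance

Put $J=\lfloor K/2\rfloor$, $q=\lceil B/3\rceil-1\ge2$ and $\beta=B/4$, so that $\nu=J(q-1)$. Write $\mathbb R^d=E_1\oplus\dots\oplus E_J$ with orthogonal summands $E_h\cong\mathbb R^q$.

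The clusters are labeled $(h,\pm)$ for $1\le h\le J$. If $K$ is odd, one further cluster is unused. Give $J$ prescriptions the sign $\sigma_j=1$, another $J$ the sign $\sigma_j=-1$, and any remaining prescription the sign $0$. An entity consists of a location $x$ and a probability vector $\alpha\in\mathbb R^J$, and its autonomy is

$$p\big((h,\pm)\,\big|\,j\big)=\alpha_h(1\pm\sigma_j)/2 .$$

For $K=2$, every entity follows its prescription.

For each $h$, take entities of total weight $(1-\omega)/J$ with $\alpha_h=1$ and with $x$ uniform on the unit sphere of $E_h$. The remaining weight $\omega$ goes to *coupling entities*. They have $\alpha=(1/J,\dots,1/J)$, and their locations have an even density $\varrho$ on the unit ball of $\mathbb R^d$. Thus $R=2$ and $\beta R^2=B$.

Define

$$\phi(s)=\log\frac{2J\cosh s+K-2J}{K}.$$

Consider configurations with $y_{(h,\pm)}=\pm y_h$. Write $y=(y_1,\dots,y_J)$ and $z=\sum_hy_h$. An entity joins $(h,\pm)$ with probability

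$$\tfrac12\alpha_h\Big(1\pm\phi'\big(2\beta\langle x,\textstyle\sum_l\alpha_ly_l\rangle\big)\Big).$$

Since $\phi'$ is odd, the iteration preserves these configurations, and all $2J$ masses equal $1/(2J)$ on them. With $b=2\beta/J$, the free energy is, up to an additive term independent of $y$,

$$\Phi(y)=\frac{|y|^2}J-\frac{1-\omega}{J\beta}\sum_h\mathbb E_h\,\phi(2\beta\langle x,y_h\rangle)-\frac\omega\beta\int\varrho(x)\,\phi(b\langle x,z\rangle)\,dx,$$

where $\mathbb E_h$ averages over the unit sphere of $E_h$. Moreover $|\nabla F|=|\nabla\Phi|/\sqrt2$.

Let $y(s)$, $s\ge0$, interpolate the iterates linearly. Lemma 1 gives

$$\Phi(y(s))\le\Phi(y(0))-\frac1J\int_0^s|\dot y|^2.\tag{7}$$

The even entire function $e^\phi$ has order one. Its zeros are $\pm\mathrm i\zeta_1,\pm\mathrm i\zeta_2,\dots$, with all $\zeta_a\ge\pi/2$ and $\zeta_1\le2\pi/3$. Hadamard's factorization gives

$$\phi(s)=\sum_a\log(1+s^2/\zeta_a^2).\tag{8}$$

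### B.2 Coordinates along the flat directions

Let $\Phi_\omega$ denote $\Phi$ when $\varrho$ is uniform. It is invariant under the group $O(q)^J$, which acts on $\mathbb R^d$ and hence simultaneously on all the $y_h$.

For $y_h\in E_h$, the function $|y_h|^2-\beta^{-1}\mathbb E_h\phi(2\beta\langle x,y_h\rangle)$ is coercive. By (8), it is strictly convex in $|y_h|^2$. Its derivative in that variable at zero is $1-2\beta\phi''(0)/q$. This is negative, because $\phi''(0)=2J/K\ge2/3$ and $q<B/3$. A component of $y_h$ orthogonal to $E_h$ only increases $\Phi_0$. Thus the minimizers of $\Phi_0$ form one orbit of dimension $\nu$,

$$\mathcal O=\{y:\ y_h\in E_h,\ |y_h|=r_*\text{ for all }h\},\qquad r_*>0.$$

Write $z_{h,1},\dots,z_{h,q}$ for the coordinates of $z$ in $E_h$, and define

$$u=(z_{1,q}\,z_{h,l})_{h\le J,\ l<q}\in\mathbb R^\nu .$$

Let $y^\circ\in\mathcal O$ be the point with $z_{h,q}=r_*$ for all $h$. Then $u(y^\circ)=0$, and $du$ is an isomorphism on the tangent space of $\mathcal O$ at $y^\circ$.

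Choose a closed ball $\mathcal B$ about $y^\circ$, of radius $\delta$, on which the following hold. First, $y^\circ$ is the only zero of $u$ in $\mathcal O\cap\mathcal B$. Second, the infinitesimal rotations supply linear maps $X_y$ on $\mathbb R^\nu$, smooth in $y\in\mathcal B$, such that for a constant $L$,

$$du(X_yv)=v,\qquad d\Phi_\omega(X_yv)=0\ \text{ for all }\omega,\qquad |X_yv|\le L|v|.\tag{9}$$

Next choose $\theta\in(0,1/4]$ such that $L\sqrt\nu\,\theta\le\delta/2$ and the compact set $\Sigma=\partial\mathcal B\cap\{|u|_\infty\le2\theta\}$ misses $\mathcal O$.

The functions $\Phi_\omega$ are uniformly coercive and converge locally uniformly to $\Phi_0$. Their minimizers therefore approach $\mathcal O$ as $\omega\to0$, and by invariance some of them approach $y^\circ$. Fix a constant $\omega>0$ such that

$$\gamma:=\min_\Sigma\Phi_\omega-\min\Phi_\omega>0\tag{10}$$

and some minimizer $y'$ satisfies $|y'-y^\circ|+L|u(y')|<\delta/2$.

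Given $u^0\in[-\theta,\theta]^\nu$, follow the vector field $X_y(u^0-u(y'))$ from $y'$ for unit time. By (9), the path stays in the interior of $\mathcal B$ and ends at a minimizer of $\Phi_\omega$ with $u=u^0$.

### B.3 Writing a valley into the data

Let $\mathrm{ch}_D$ be the Chebyshev polynomial of the first kind of degree $D$, and put

$$\Lambda(u)=-u_1+\frac6\theta\sum_{l=2}^\nu\big(u_l-\theta\,\mathrm{ch}_D(u_{l-1})\big)^2.$$

**Lemma 6.** *There is an even continuous function $\xi$, supported in the unit ball, with $\int\xi=0$ and $|\xi|\le e^{CD^2}$, such that*

$$Q(y)=\int\xi(x)\,\phi(b\langle x,z\rangle)\,dx$$

*is within $e^{-D}$ of $\Lambda(u(y))-\Lambda(0)$ in $C^1(\mathcal B)$.*

*Proof.* The target is an even polynomial in $z$ with no constant term, degree at most $4D$, and coefficients bounded by $C^D$. Write it as $\sum_lP_l(z)$, with $P_l$ homogeneous of even degree $l\ge2$.

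Differentiating (8) shows that, for all $l\ge2$ and real $s$,

$$|\phi^{(l)}(s)|\le2(l-1)!\sum_a\zeta_a^{-l},$$

with equality at $s=0$ when $l$ is even. For even $l$, it follows that $|\phi^{(l)}(0)|\ge3^{-l}$. Also, $\phi_l=\phi^{(l)}/\phi^{(l)}(0)$ satisfies $\phi_l(0)=1$ and $|\phi_l'|\le l$.

Let $\chi$ be the probability density proportional to $(1-|x|^2/\kappa^2)_+^{4D+1}$, and set

$$\xi=\sum_l\frac{P_l(\partial)\chi}{b^l\,\phi^{(l)}(0)}.$$

This function is even and has integral zero. Integration by parts gives

$$Q=\sum_lP_l(z)\int\chi(x)\,\phi_l(b\langle x,z\rangle)\,dx.$$

Each integral is within $CD\kappa$ of $1$ in $C^1(\mathcal B)$, and each $P_l$ has $C^1(\mathcal B)$ norm at most $C^D$. So $\kappa=e^{-C'D}$, with a large constant $C'$, gives the required accuracy. The derivatives of $\chi$ of order at most $4D$ are bounded by $\kappa^{-d-4D}(CD)^{CD}$. Since $d=Jq$ is a constant, $|\xi|\le e^{CD^2}$. ∎

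Let $\varrho$ be the uniform density minus $(\beta/\omega)\eta\xi$. For a large constant $C_2$ and $0<\eta\le e^{-C_2D^2}$, this is an even probability density, and

$$\Phi=\Phi_\omega+\eta Q.$$

### B.4 Proof of Theorem 2

Take $D$ large. Put $u^0_1=-\theta/2$ and $u_l^0=\theta\,\mathrm{ch}_D(u^0_{l-1})$ for $l\ge2$, so that $\Lambda(u^0)=\theta/2$. Start the iteration at a minimizer of $\Phi_\omega$ in the interior of $\mathcal B$ with $u=u^0$. Let $s^*$ be the first time at which $y(s)\in\partial\mathcal B$, or $|u|_\infty=2\theta$, or $u_1=\theta/2$.

**The path stays in the valley.** For $s\le s^*$, inequality (7) and Lemma 6 give

$$\big(\Phi_\omega(y(s))-\min\Phi_\omega\big)+\eta\Lambda(u)\le\eta\big(\theta/2+2e^{-D}\big)\le\eta\theta.$$

Since $u_1\le\theta/2$, this implies

$$\Phi_\omega-\min\Phi_\omega\le\tfrac32\eta\theta<\gamma,\qquad u_1\ge-\theta,\qquad |u_l-\theta\,\mathrm{ch}_D(u_{l-1})|\le\theta/2\quad(l\ge2).\tag{11}$$

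Hence $|u|_\infty\le3\theta/2$, and (10) keeps the path off $\partial\mathcal B$. It can stop only by reaching $u_1=\theta/2$.

**The gradient stays large.** At a point of the path, put $v_1=1$ and $v_l=\theta\,\mathrm{ch}_D'(u_{l-1})v_{l-1}$. Then $d\Lambda(v)=-1$. Since $|\mathrm{ch}_D'|\le2D$ on $[-1/2,1/2]$, we have $|v|\le\sqrt\nu D^{\nu-1}$. By (9) and Lemma 6,

$$d\Phi(X_yv)\le\eta\big(-1+Ce^{-D}D^{\nu-1}\big)\le-\eta/2 .$$

Therefore, for a constant $c_1$,

$$|\nabla F|\ge c_1\eta D^{1-\nu}\qquad\text{for all }s\le s^*.\tag{12}$$

In particular $s^*<\infty$, since otherwise Lemma 1 would drive $\Phi$ to $-\infty$.

**The path is long.** Say that a coordinate *crosses* when it travels from one endpoint of $[-\theta/2,\theta/2]$ to the other. The coordinate $u_1$ crosses by time $s^*$.

The polynomial $\mathrm{ch}_D$ takes the values $1$ and $-1$ alternately at points spaced at most $\pi/D$ apart. During a crossing, $u_{l-1}$ reaches in order all such points in $[-\theta/2,\theta/2]$. By (11), at these moments $u_l$ is alternately at least $\theta/2$ and at most $-\theta/2$. So each crossing of $u_{l-1}$ contains at least $\theta D/4$ non-overlapping crossings of $u_l$.

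It follows that $u_\nu$ crosses at least $(\theta D/4)^{\nu-1}$ times. Since $u$ is Lipschitz on $\mathcal B$, the path has length at least $cD^{\nu-1}$.

**The path is slow.** The starting point minimizes $\Phi_\omega$, and $\Lambda\ge-\theta/2$ at time $s^*$. Thus

$$\Phi(y(0))-\Phi(y(s^*))\le\eta(\theta+2e^{-D})\le\eta.$$

By the Cauchy–Schwarz inequality and (7),

$$c^2D^{2\nu-2}\le\Big(\int_0^{s^*}|\dot y|\Big)^2\le s^*\int_0^{s^*}|\dot y|^2\le J\eta\,s^*.\tag{13}$$

**Choice of parameters.** Given a small $\varepsilon$, take

$$D=\Big\lfloor\sqrt{\log(1/\varepsilon)/(2C_2)}\Big\rfloor,\qquad \eta=\frac{4\varepsilon D^{\nu-1}}{c_1}.$$

Then $\eta\le\sqrt\varepsilon\le e^{-C_2D^2}$, as required. By (12) and (13), $|\nabla F(Y(t))|\ge4\varepsilon=2\varepsilon R$ for all $t\le s^*$, where

$$s^*\ \ge\ \frac{cD^{\nu-1}}\varepsilon\ \ge\ \frac{c'}\varepsilon\Big(\log\frac1\varepsilon\Big)^{(\nu-1)/2}.$$

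**A finite dataset.** Approximate the distribution of each type of entity weakly by finitely supported distributions, on the same sphere or ball, that are symmetric under $x\mapsto-x$. The diameter remains $2$, and the masses on symmetric configurations remain $1/(2J)$. The maps $T$ and $\nabla F$ converge locally uniformly. Only finitely many iterations are involved, so a sufficiently fine approximation satisfies $|\nabla F(Y(t))|>\varepsilon R$ for all $t\le s^*$. ∎
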